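\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cF}{{\cal F}}
\newcommand{\cC}{{\cal C}}
\newcommand{\bl}{\beta_{LP}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A sharp threshold for the linear programming bound on the minimum average distance of binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bl(n,M)$ be the best lower bound which Delsarte's inequalities give for $\beta(n,M),$ the least average distance of $M$ binary words of length $n.$ We study sizes $\binom nk\le M\le\binom n{k+1}$ with $k=o(n).$ For $k=O(\sqrt n)$ we determine $\bl(n,M)$ up to $o(1)$ in terms of a limit program, which we solve in closed form for $k^2\le 1.9n.$ When $M$ is the size of a Hamming ball of radius $k=o(n),$ we prove that $\beta(n,M)-\bl(n,M)\to0$ if and only if $\limsup k^2/n\le\tau_0,$ where $\tau_0=2.3429\ldots$ is the largest root of $\tau^3-\tau^2-4\tau+2.$ If $k/\sqrt n\to\infty$ and $k/n\to0,$ the difference is $(2+o(1))k^2/n.$
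\end{abstract}

\noindent {\bf Keywords:} Binary codes, minimum average distance, Delsarte's inequalities, Hamming balls

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An $(n,M)$ code is a set $\cC$ of $M$ words in $\cF_2^n=\{0,1\}^n.$ Writing $d(x,y)$ for the Hamming distance, put
\[
\overline d(\cC)=\frac1{M^2}\sum_{x,y\in\cC}d(x,y)~,\qquad \beta(n,M)=\min_{|\cC|=M}\overline d(\cC)~.
\]
Ahlswede and Katona \cite{AK} asked for the value of $\beta(n,M)$; see \cite{Kun} for a survey. The answer is known for $M\le n+1$ \cite{JKM} and for the densities $M/2^n=1/2,$ $1/4,$ $1/8$ \cite{AS,FWY,FH}. Hamming balls are asymptotically optimal at every fixed rate between $0$ and $1$ \cite{AA}, and at all sufficiently small fixed densities \cite{Yu}.

Many of the lower bounds come from linear programming. Let $P_t^n$ be the binary Krawtchouk polynomials. For real $M,$ $1\le M\le2^n,$ let $\bl(n,M)$ be the minimum of $\frac1M\sum_{i=0}^n iA_i$ subject to
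\begin{align}\label{LP}
A_0=1~,\quad A_i\ge0~,\quad\sum_{i=0}^nA_i=M~,\quad\sum_{i=0}^nP_t^n(i)A_i\ge0~~(0\le t\le n)~.
\end{align}
The distance distribution of a code satisfies (\ref{LP}) by Delsarte's theorem \cite{Del}, so $\beta(n,M)\ge\bl(n,M).$ Fu, Wei and Yeung \cite{FWY} applied this program to codes of constant density, and Yu and Tan found its limit in that range.

\begin{theorem}\label{thm:YT}\cite{YT}
For fixed $a,$
\[
\lim_{n\to\infty}\Big(\frac n2-\bl(n,\lceil a2^n\rceil)\Big)=
\begin{cases}1/\sqrt a-1&\textrm{if } 0<a\le1/4\\ 1/(4a)&\textrm{if } 1/4\le a\le1/2~.\end{cases}
\]
\end{theorem}

Mounits showed that the program is also effective when $M$ is proportional to $n.$

\begin{theorem}\label{thm:Mou}\cite{Mou}
If $4$ divides $n,$ then
\[
\bl(n,M)\ge\max\left\{\frac{3n}{n+2}-\frac nM~,~\frac{7n+2}{2(n+2)}-\frac{2n}M\right\}~.
\]
\end{theorem}
\noindent He gave similar bounds for the other lengths and deduced that $\beta(n,2n)\to5/2.$ Thus at $M=2n$ the program loses only $o(1).$

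This suggests the following question: how large can a ``small'' code be before Delsarte's inequalities stop determining its average distance to within $o(1)$? We are not aware of earlier work on this question. The closest results, besides Theorems \ref{thm:YT} and \ref{thm:Mou}, are those of Salmon \cite{Sal1,Sal2}, who determined the exponential rate of Delsarte's program for the \emph{minimum} distance. We shall see that the change occurs at radius of order $\sqrt n.$

The paper proceeds as follows. Section \ref{Sec:Prelim} restates (\ref{LP}) in terms of polynomials. In Section \ref{Sec:Small} we prove that if $k^2/n\to\tau<\infty$ and $M/\binom nk\to c\in(0,\infty),$ then $\bl(n,M)-2k$ converges, and we identify the limit as the value of a program with Poisson weights. In Section \ref{Sec:Eval} we solve this program for every $c\ge1$ up to an explicit threshold value of $\tau,$ and we prove that the formula fails beyond the threshold. In Section \ref{Sec:Larger} we show that $\bl(n,M)=2k-(4+o(1))k^2/n$ when $\binom nk\le M\le\binom n{k+1},$ $k/\sqrt n\to\infty$ and $k/n\to0.$ Section \ref{Sec:Compare} answers the question for Hamming balls of radius $k=o(n)$: the bound is tight up to $o(1)$ exactly when $\limsup k/\sqrt n\le\sqrt{\tau_0}=1.5306\ldots,$ where $\tau_0$ is the largest root of $\tau^3-\tau^2-4\tau+2.$ Codes of positive rate are not treated.

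%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{Sec:Prelim}

Asymptotic statements refer to arbitrary sequences of triples $(n,k,M)$ with $n\to\infty,$ where $k\ge0$ is an integer and $M\ge1.$ The imaginary unit is $\im.$ We use the standard identities
\begin{align}\label{kraw}
\sum_{i\ge0}P_i^n(t)z^i=(1-z)^t(1+z)^{n-t}~,\qquad\binom ntP_i^n(t)=\binom niP_t^n(i)~.
\end{align}
The first one holds for all real $t$ and $|z|<1,$ and the second one for integers $0\le i,t\le n.$ By the orthogonality of Krawtchouk polynomials, every polynomial $A(z)=\sum_{i=0}^nA_iz^i$ has the unique expansion
\begin{align}\label{expansion}
A(z)=\sum_{t=0}^nb_t(1-z)^t(1+z)^{n-t}~,\qquad b_t=2^{-n}\sum_{i=0}^nP_t^n(i)A_i~.
\end{align}
We call $A$ \emph{$n$-positive} if all $b_t\ge0.$ We call it \emph{$n$-feasible} if, in addition, $A_0=1$ and all $A_i\ge0.$ Thus $\bl(n,M)$ is the minimum of $A'(1)/A(1)$ over $n$-feasible $A$ with $A(1)=M.$ We will need the following facts.
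\begin{itemize}
\item The product of an $n$-positive and an $s$-positive polynomial is $(n+s)$-positive. The constant $1$ is $s$-positive for every $s.$
\item A polynomial which is strictly positive on $[-1,1]$ is $s$-positive for some $s.$ This is Bernstein's theorem (see \cite{PR}).
\item An $n$-feasible $A$ is nonnegative on $[-1,1].$ Since $A_i\ge0$ and $\sum b_t=A_0=1,$
\begin{align}\label{two_bounds}
|A(z)|\le A(1)~~\textrm{for }|z|\le1~,\qquad|A(\im y)|\le(1+y^2)^{n/2}~~\textrm{for real }y~.
\end{align}
\item If $A$ is $n$-feasible and $A(1)\ge M,$ then $\bl(n,M)\le A'(1)/A(1),$ as one sees by passing to a convex combination of $A$ and $1.$ Hence $\bl(n,M)$ is nondecreasing in $M.$ Taking powers of $A$ gives
\begin{align}\label{blocks}
\bl(n,M)\le q\,\bl(\lfloor n/q\rfloor,M^{1/q})
\end{align}
for every positive integer $q$ for which the right side is defined.
\item The distance distribution of the set of all words of weight $k$ gives the $n$-feasible polynomial
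\begin{align}\label{sphere}
S_{n,k}(z)=\sum_{m=0}^k\binom km\binom{n-k}{k-m}z^{2k-2m}~,
\end{align}
with $S_{n,k}(1)=\binom nk$ and $S_{n,k}'(1)/S_{n,k}(1)=2k-2k^2/n.$
\item By Stirling's formula and $\binom nk\ge(n-k)^k/k!,$ for $1\le k\le n/2$ we have
\begin{align}\label{stirling}
(en/k)^k\le\sqrt k\,\binom nk\,e^{O(1+k^2/n)}~.
\end{align}
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The linear program for ``small'' codes}\label{Sec:Small}

Fix $\tau\ge0$ and let $p_m=e^{-\tau}\tau^m/m!.$ Consider real power series $G(z)=\sum_{j\ge0}g_jz^j$ with $\|G\|=\sum_j(1+j)|g_j|<\infty,$ and set $g_j=0$ for $j<0.$ Let $\nu_i(G),$ $i\in\mathbb Z,$ be the Laurent coefficients of $e^{\tau(z^{-2}-1)}G(z).$ Then
\begin{align}\label{inversion}
\nu_i(G)=\sum_{m\ge0}p_mg_{i+2m}~,\qquad g_j=e^\tau\sum_{m\ge0}\frac{(-\tau)^m}{m!}\nu_{j+2m}(G)~,
\end{align}
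\begin{align}\label{mean}
\sum_i\nu_i(G)=G(1)~,\qquad\sum_ii\,\nu_i(G)=G'(1)-2\tau G(1)~.
\end{align}
Since $p_{m+l}\le e^\tau p_m$ for $l\ge0,$ we also have
\begin{align}\label{domination}
|\nu_{u-2m}(G)|\le e^\tau p_m\|G\|\qquad\textrm{for }u\in\{0,1\}~,~m\ge0~.
\end{align}
We call $G$ \emph{admissible} if $G\ge0$ on $[-1,1]$ and $\nu_i(G)\ge0$ for all $i\in\mathbb Z.$ For $c\ge0$ define
\begin{align}\label{limit_program}
L(\tau,c)=\inf\{G'(1):~G\textrm{ is admissible},~G(1)=1,~cG(0)\le1\}~.
\end{align}
The choice $G=z^2$ shows that $L(\tau,c)\le2.$

We will show that (\ref{limit_program}) is the limit of (\ref{LP}). Feasible polynomials are built by multiplying (\ref{sphere}) by $G.$ The point is that $G$ may have negative coefficients, as long as the multiplication smooths them out.

\begin{lemma}\label{lem:upper}
If $k^2/n\to\tau<\infty$ and $M/\binom nk\to c\in[0,\infty),$ then
\[
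\limsup\,(\bl(n,M)-2k)\le L(\tau,c)-2\tau~.
\]
\end{lemma}

\begin{proof}
Let $G$ satisfy the constraints of (\ref{limit_program}). After taking a convex combination with an arbitrarily small multiple of $z^2,$ we may assume that $cG(0)<G(1).$

We first replace $G$ by a polynomial. For even $J\ge2,$ define the coefficients of $G_J$ by the second formula in (\ref{inversion}), for $j\ge0,$ with $\nu_i(G)$ replaced by $0$ when $i>J.$ Then $\deg G_J\le J$ and
\[
\eta:=\|G-G_J\|\le e^{2\tau}\sum_{i>J}(1+i)\nu_i(G)\to0\qquad\textrm{as }J\to\infty~.
\]
For $i\ge0,$ the number $\nu_i(G_J)$ equals $\nu_i(G)$ or $0.$ For $i<0$ we apply (\ref{domination}) to $G-G_J.$ It follows that $G^*=G_J+e^\tau\eta(2+z)$ is admissible. Put
\[
F(z)=\sum_{j=0}^Jf_jz^j=G^*(z)+\eta'(1+z+\cdots+z^J)~,\qquad\eta'>0~.
\]
For large $J$ and then small $\eta',$ we have $cf_0<F(1),$ and $F'(1)/F(1)$ is as close to $G'(1)$ as we wish. Moreover, $F>0$ on $[-1,1],$ so $F$ is $s$-positive for some $s$ independent of $n.$ Hence
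\[
A(z)=S_{n-s,k}(z)F(z)/f_0
\]
is $n$-positive, and $A_0=1.$

We claim that $A$ has nonnegative coefficients for large $n.$ If $\tau=0,$ all $f_j$ are positive and this is clear. Let $\tau>0.$ Then $\nu_i(F)>0$ for all $i\le J.$ Also $f_1>0,$ because the coefficient of $z$ in $G^*$ equals $\lim_{m\to\infty}\nu_{1-2m}(G^*)/p_m\ge0.$ Write $S_{n-s,k}(z)=\binom{n-s}k\sum_m\sigma_mz^{2k-2m}.$ From (\ref{sphere}), $\sigma_m\to p_m$ for every $m,$ and for large $n$ we have $\sigma_{m+1}\le\frac{\tau+1}{m+1}\sigma_m$ for all $m.$

The coefficient $A_{2k+i}$ is a positive multiple of $\sum_l\sigma_lf_{i+2l}.$ This sum is zero for $i>J.$ If $i=u-2m$ with $u\in\{0,1\},$ and $m$ exceeds a constant depending only on $F$ and $\tau,$ the sum is at least
\[
\sigma_m\left(f_u-\frac{\tau+1}{m+1}\|F\|\right)\ge0~.
\]
For each of the finitely many remaining $i$ it tends to $\nu_i(F)>0.$ This proves the claim.

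Finally, $A(1)=\binom{n-s}kF(1)/f_0\ge M$ for large $n,$ and
\[
\frac{A'(1)}{A(1)}=2k-\frac{2k^2}{n-s}+\frac{F'(1)}{F(1)}~.\qedhere
\]
\end{proof}

The converse rests on two lemmas, both proved in the Appendix. The first one applies the maximum principle to the two bounds in (\ref{two_bounds}). This way of studying Delsarte's program is due to Salmon \cite{Sal1,Sal2}, who used it on the exponential scale. Here we need it up to a bounded factor when $k=O(\sqrt n).$

\begin{lemma}\label{lem:growth}
Fix $\epsilon>0$ and $0<\rho<1.$ Let $k=o(n)$ and $\tau_n=k^2/n,$ and let $A$ be $n$-feasible with $A(1)=M\ge\epsilon\binom nk.$ Then, uniformly for $\rho\le|z|\le1,$
\[
\ln\frac{|A(z)|}{M|z|^{2k}}\le\tau_n\re(z^{-2}-z^2)+\ln\frac1{|z|}+o(1+\tau_n)~.
\]
\end{lemma}

The second one comes from Gaussian quadrature at the zeros of a Krawtchouk polynomial. Quadratures of this kind are familiar from Levenshtein's work \cite{Lev}. Some care is needed, since the nodes are not integers, while Delsarte's inequalities concern integer points only.

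\begin{lemma}\label{lem:quadrature}
Let $k^2/n\to\tau<\infty.$ There are real numbers $\kappa_j=\kappa_j(n,k),$ $j\ge0,$ bounded uniformly in $j$ and $n,$ with
\[
\kappa_{2m+1}=0~,\qquad\kappa_{2m}\to e^\tau\frac{(-\tau)^m}{m!}\qquad\textrm{for every fixed }m~,
\]
such that every $n$-feasible $A$ with $A(1)\le2^{n/4}$ satisfies
\[
\sum_{j\ge0}\kappa_jA_{2k+j}\le(1+o(1))\binom nk~.
\]
\end{lemma}

\begin{theorem}\label{thm:limit}
Let $k^2/n\to\tau<\infty$ and $M/\binom nk\to c\in[0,\infty).$ If $c=0,$ assume also that $M/\binom n{k-1}\to\infty.$ Then $L(\tau,c)$ is finite and
\[
\bl(n,M)=2k-2\tau+L(\tau,c)+o(1)~.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:upper}, it suffices to find $G$ which satisfies the constraints of (\ref{limit_program}) and
\begin{align}\label{goal}
G'(1)-2\tau\le\liminf\,(\bl(n,M)-2k)~.
\end{align}
We pass to a subsequence along which this lower limit is attained.

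Suppose that $c>0.$ Let $A$ be an optimal polynomial, and consider the probability distribution $\nu_i^{(n)}=A_{2k+i}/M$ on $\mathbb Z.$ Its mean is bounded above by Lemma \ref{lem:upper}. Lemma \ref{lem:growth} at $z=\rho$ gives $\nu_i^{(n)}=O_\rho(\rho^{|i|})$ for $i<0$ and every fixed $\rho\in(0,1).$ Hence $\sum_i|i|\nu_i^{(n)}$ is bounded, and along a further subsequence $\nu^{(n)}$ converges in $\ell^1$ to a probability distribution $\nu.$ Fatou's lemma for $i\ge0$ and dominated convergence for $i<0$ give
\[
\sum_i|i|\nu_i<\infty~,\qquad\sum_ii\nu_i\le\liminf\,(\bl(n,M)-2k)~.
\]
Furthermore, $z^{-2k}A(z)/M\to\sum_i\nu_iz^i$ for $0<|z|\le1.$

Define $G(z)=e^{\tau(1-z^{-2})}\sum_i\nu_iz^i.$ This function is holomorphic for $0<|z|<1,$ and Lemma \ref{lem:growth} gives $|G(z)|\le e^{2\tau}/|z|.$ So it has at most a simple pole at $0.$ It is nonnegative on $[-1,1]\setminus\{0\},$ because $A$ is. A simple pole would force a change of sign, so there is no pole. Thus $G$ is a power series with $\nu_i(G)=\nu_i,$ and $\|G\|<\infty$ by (\ref{inversion}). It is admissible, and (\ref{mean}) gives $G(1)=1$ and (\ref{goal}). By (\ref{inversion}), the convergence in $\ell^1$ and Lemma \ref{lem:quadrature},
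\[
G(0)=\lim\sum_{j\ge0}\kappa_j\nu_j^{(n)}\le\lim\frac1M\binom nk=\frac1c~.
\]

If $c=0,$ we run the same argument with $k-1$ in place of $k.$ It produces an admissible $G_1$ with $G_1(0)\le\lim\binom n{k-1}/M=0.$ Since $G_1\ge0$ on $[-1,1],$ we have $G_1=z^2G.$ This $G$ is admissible and satisfies $G(1)=1$ and (\ref{goal}).
\end{proof}

\noindent Note that every sequence with $\log M=O(\sqrt n\log n)$ has a subsequence to which Theorem \ref{thm:limit} applies for a suitable choice of $k.$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation of the limit}\label{Sec:Eval}

For $c\ge1$ define $G_c$ and $\varphi(c)=G_c'(1)$ by the following table.
\[
\begin{array}{c|c|c}
 & c\,G_c(z)&\varphi(c)\\ \hline
1\le c\le2&1+(c-1)z&1-1/c\\
2\le c\le4&(1+z)\big(1+(c/2-1)z\big)&3/2-2/c\\
c\ge4&\big(1+(\sqrt c-1)z\big)^2&2-2/\sqrt c
\end{array}
\]
The last two rows are counterparts of the two cases of Theorem \ref{thm:YT}. The polynomial $G_c$ has nonnegative coefficients and is nonnegative on $[-1,1].$ Therefore $L(\tau,c)\le\varphi(c)$ for every $\tau.$ Lower bounds are provided by the next lemma.

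\begin{lemma}\label{lem:dual}
Let $c>0,$ $a,b\ge0$ and $0<r\le1,$ and put
\[
Q(z)=\sum_{j\ge1}q_jz^j~,\qquad q_j=j-a-b(-r)^j~.
\]
If $e^{-\tau z^2}Q(z)$ has nonnegative Taylor coefficients, then $L(\tau,c)\ge a-(a+b)/c.$
\end{lemma}

\begin{proof}
For every $G$ with $\|G\|<\infty,$
\begin{align}\label{pairing}
\sum_{j\ge1}q_jg_j=G'(1)-aG(1)-bG(-r)+(a+b)G(0)~.
\end{align}
By (\ref{inversion}), the left side equals $e^\tau\sum_{i\ge0}h_i\nu_i(G),$ where $h_i$ are the coefficients of $e^{-\tau z^2}Q(z).$ The double series converges absolutely. Hence (\ref{pairing}) is nonnegative for admissible $G,$ and the bound follows.
\end{proof}

In each of the three examples below, we first find a range of $\tau$ in which Lemma \ref{lem:dual} gives $\varphi(c).$ For all larger $\tau$ we then exhibit a polynomial $Y$ such that $Y(0)=Y(1)=0,$ $Y'(1)<0,$ and $G_c+\epsilon Y$ is admissible for small $\epsilon>0.$ Such a polynomial proves that $L(\tau,c)<\varphi(c).$ We write $w=z^2$ and
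\[
D(w)=\sum_{m\ge0}d_mw^m=\frac{e^{-\tau w}}{(1-w)^2}=\exp\Big((2-\tau)w+2\sum_{m\ge2}\frac{w^m}m\Big)~.
\]
The last expression shows that all $d_m\ge0$ when $\tau\le2.$

\begin{example}\label{ex:1}
Let $1<c\le2.$ Take $a=1$ and $b=0.$
\end{example}
\noindent Here $e^{-\tau z^2}Q(z)=z^2(1+z)^2D(w).$ Thus $L(\tau,c)=\varphi(c)$ for $\tau\le2.$ This part of the argument also covers $c=1.$

For $\tau>2$ take $Y=z^5-\tau z^3+(\tau-1)z.$ It vanishes at $0$ and $\pm1,$ and $Y'(1)=4-2\tau<0.$ Since $cG_c(z)\ge(c-1)(1+z),$ we have $G_c+\epsilon Y\ge0$ on $[-1,1]$ for small $\epsilon.$ Next, $\nu_5(Y)>0$ and $\nu_3(Y)=p_1-\tau p_0=0.$ The only other nonzero terms are $\nu_{1-2m}(Y),$ $m\ge0.$ By (\ref{domination}), they are bounded by a constant multiple of $\nu_{1-2m}(G_c)=(1-1/c)p_m.$ So $G_c+\epsilon Y$ is admissible.

\begin{example}\label{ex:2}
Let $c>2.$ Take
\begin{align}\label{r_def}
r=\min\Big\{1,\frac1{\sqrt c-1}\Big\}~,\qquad a=\frac{2+r}{1+r}~,\qquad b=\frac1{r(1+r)}~.
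\end{align}
\end{example}
\noindent Then $a-(a+b)/c=\varphi(c),$ and for $m\ge0$
\[
q_{2m+1}=2m-\frac{1-r^{2m}}{1+r}~,\qquad q_{2m+2}=2m+\frac{r(1-r^{2m})}{1+r}~.
\]
In particular $q_1=q_2=0.$ Summing the series, with $\rho=r/(2-r)\le1,$ we get
\[
\frac{Q(z)}{1+r}=\frac{z^3}{(1-w)^2}\left(1+\frac{(1-r)^2w}{1-r^2w}\right)+\frac{(2-r)z^4}{(1-w)^2}\cdot\frac{1-\rho w}{1-r^2w}~.
\]
Put
\[
\tau^*=\frac{q_6}{q_4}=2+r^2-\rho=2-\frac{r(1-r)^2}{2-r}~.
\]
Let $\tau\le\tau^*.$ The odd part of $e^{-\tau w}Q$ has nonnegative coefficients because $\tau\le2.$ So does the even part, because
\[
D(w)\frac{1-\rho w}{1-r^2w}=\exp\Big((\tau^*-\tau)w+\sum_{m\ge2}(2+r^{2m}-\rho^m)\frac{w^m}m\Big)~.
\]
Thus $L(\tau,c)=\varphi(c).$

For $\tau>\tau^*$ take $Y=z^6-\tau z^4+y_2z^2+y_1z,$ where $y_1,y_2$ are determined by $Y(1)=0$ and $Y(-r)=\eta>0.$ By (\ref{pairing}), $Y'(1)=q_6-\tau q_4+b\eta,$ which is negative for small $\eta.$ The only zero of $G_c$ in $[-1,1]$ is $-r,$ so $G_c+\epsilon Y\ge0$ there for small $\epsilon.$ We have $\nu_6(Y)>0,$ $\nu_3(Y)=\nu_4(Y)=\nu_5(Y)=0$ and $\nu_2(G_c)>0.$ For $i\le1$ we use (\ref{domination}) and the fact that the three coefficients of $G_c$ are positive. So $G_c+\epsilon Y$ is admissible.

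\begin{example}\label{ex:3}
Let $c=1,$ and let $\tau_0=2.3429\ldots$ be the largest root of $\tau^3-\tau^2-4\tau+2.$ For $2<\tau\le\tau_0$ put $x=\tau-2,$ and take $a=2x/(1+x)$ and $b=0.$
\end{example}
\noindent In this case
\begin{align}\label{ball_dual}
(1+x)e^{-\tau z^2}Q(z)=\Big(z\big(1-x+(1+3x)w\big)+2z^2(1+xw)\Big)D(w)~.
\end{align}
The equation $(1-w)D'=(\tau w-x)D$ gives $(m+1)d_{m+1}=(m-x)d_m+\tau d_{m-1}.$ Hence
\[
d_0=1~,\quad d_1=-x~,\quad d_2=1+\frac{x^2}2~,\quad3d_3=2-3x-\frac{x^3}2~.
\]
Since $0<x<1/2,$ both $d_2$ and $d_3$ are positive, and then so are all later $d_m.$ Only four coefficients of (\ref{ball_dual}) involve $d_1.$ They are those of $z^3,z^4,z^5,z^6,$ and they equal
\[
(1+x)^2~,\qquad0~,\qquad\frac{2-4x-5x^2-x^3}2=-\frac{\tau^3-\tau^2-4\tau+2}2~,\qquad2-x^2~.
\]
All four are nonnegative. Together with Example \ref{ex:1}, this gives $L(\tau,1)=0$ for $\tau\le\tau_0.$

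For $\tau>\tau_0$ let
\[
U=z^5-\tau z^3+\frac{\tau^2}2z~,\qquad V=z^4-\tau z^2~,\qquad Y=(\tau-1)U+U(1)V~.
\]
Here $U(1)=1-\tau+\tau^2/2>0$ and $Y(0)=Y(1)=0,$ while
\[
Y'(1)=(\tau-1)\Big(5-3\tau+\frac{\tau^2}2\Big)+U(1)(4-2\tau)=-\frac{\tau^3-\tau^2-4\tau+2}2<0~.
\]
For odd indices, $\nu_{5-2m}(U)=p_m(m-1)(m-2)/2\ge0$ for every integer $m\ge0.$ For even indices, $\nu_4(V)>0$ and $\nu_2(V)=0,$ and by (\ref{domination}) the terms $\nu_{-2m}(V)$ are bounded by a constant multiple of $\nu_{-2m}(1)=p_m.$ So $1+\epsilon Y$ is admissible for small $\epsilon.$

The three examples prove the following theorem.

\begin{theorem}\label{thm:explicit}
For $c\ge1$ let
\[
\tau^*(c)=\begin{cases}\tau_0&\textrm{if }c=1\\ 2&\textrm{if }1<c\le4\\ 2-\dfrac{r(1-r)^2}{2-r}~,~~r=\dfrac1{\sqrt c-1}~,&\textrm{if }c>4~.\end{cases}
\]
Then $L(\tau,c)=\varphi(c)$ for $0\le\tau\le\tau^*(c),$ and $L(\tau,c)<\varphi(c)$ for $\tau>\tau^*(c).$
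\end{theorem}

\noindent We do not know a closed form for $L(\tau,c)$ above the threshold.

\begin{corollary}\label{cor:uniform}
As $n\to\infty,$ uniformly for $0\le k\le\sqrt{1.9n}$ and $\binom nk\le M\le\binom n{k+1},$
\[
\bl(n,M)=2k-\frac{2k^2}n+\varphi\Big(M\Big/\binom nk\Big)+o(1)~.
\]
\end{corollary}

\begin{proof}
The quantity $r(1-r)^2/(2-r)$ is at most $\frac4{27}\cdot\frac23$ for $r\le1/2,$ and at most $\frac14\cdot\frac13$ for $r\ge1/2.$ So $\tau^*(c)>1.9$ for all $c.$ It suffices to consider sequences with $k^2/n\to\tau$ and $M/\binom nk\to c\in[1,\infty].$ If $c<\infty,$ we apply Theorems \ref{thm:limit} and \ref{thm:explicit}. If $c=\infty,$ the lower bound follows from the finite case by monotonicity in $M,$ since $\varphi(c)\to2.$ The upper bound is given by $S_{n,k+1}.$
\end{proof}

For $k=1$ we obtain $\bl(n,cn)\to2+\varphi(c)$ for every fixed $c\ge1.$ Thus the two bounds of Theorem \ref{thm:Mou} are asymptotically the best that the program can give for $1\le c\le2$ and $2\le c\le4,$ respectively. For $c>4$ the limit $4-2/\sqrt c$ is strictly larger than both.

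%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The linear program for ``larger'' codes}\label{Sec:Larger}

Let $A$ be an optimal polynomial and $0<\rho<1.$ Jensen's inequality gives $\rho^{\bl(n,M)}\le A(\rho)/M.$ Therefore, by Lemma \ref{lem:growth}, for fixed $\rho,$ $k=o(n)$ and $M\ge\binom nk,$
\begin{align}\label{jensen}
\bl(n,M)\ge2k-\frac{\rho^{-2}-\rho^2}{\ln(1/\rho)}\cdot\frac{k^2}n-1-o\Big(1+\frac{k^2}n\Big)~.
\end{align}
To match this bound we multiply the Poisson weights by the square of a polynomial. This is a limiting form of the construction behind the second bound of McEliece, Rodemich, Rumsey and Welch \cite{MRRW}.

\begin{lemma}\label{lem:charlier}
For positive integers $T$ we have $L(T,0)\le-2T+O(\sqrt T).$
\end{lemma}

\begin{proof}
Let $\tau=T.$ The Charlier polynomials $C_j,$ orthonormal for the weights $p_m$ and with positive leading coefficients, satisfy
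\[
xC_j(x)=\sqrt{T(j+1)}\,C_{j+1}(x)+(j+T)C_j(x)+\sqrt{Tj}\,C_{j-1}(x)~.
\]
Put $h=\lfloor\sqrt T\rfloor$ and $R=h^{-1/2}(C_{T-h+1}+\cdots+C_T).$ Then $\sum_mp_mR(m)^2=1,$ and the recurrence gives $\sum_mmp_mR(m)^2=4T-O(\sqrt T).$ Let
\[
G(z)=z^{4T}e^{T(1-z^{-2})}\sum_{m\ge0}p_mR(m)^2z^{-2m}~.
\]
Since $\sum_mp_m\binom mjy^m=e^{T(y-1)}(Ty)^j/j!$ and $\deg R^2\le2T,$ the function $G$ is a polynomial. It is nonnegative on the real line, and $\nu_{4T-2m}(G)=p_mR(m)^2,$ all other $\nu_i(G)$ being zero. So $G$ is admissible. By (\ref{mean}), $G(1)=1$ and
\[
G'(1)=6T-2\sum_mmp_mR(m)^2=-2T+O(\sqrt T)~.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:larger}
If $k/\sqrt n\to\infty,$ $k/n\to0$ and $\binom nk\le M\le\binom n{k+1},$ then
\[
\bl(n,M)=2k-(4+o(1))\frac{k^2}n~.
\]
\end{theorem}

\begin{proof}
The lower bound follows from (\ref{jensen}), since $(\rho^{-2}-\rho^2)/\ln(1/\rho)\to4$ as $\rho\to1.$

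For the upper bound, fix a positive integer $T$ and put
\[
q=\Big\lfloor\frac{k^2}{Tn}\Big\rfloor~,\qquad n_1=\Big\lfloor\frac nq\Big\rfloor~,\qquad k_1=\Big\lceil\frac{k+1}q\Big\rceil~.
\]
These three numbers tend to infinity, and $k_1^2/n_1\to T.$ The function $(ey/x)^x$ increases in both variables for $0<x\le y.$ Hence, by (\ref{stirling}),
\[
M^{1/q}\le\Big(\frac{en}{k+1}\Big)^{(k+1)/q}\le\Big(\frac{e(n_1+1)}{k_1}\Big)^{k_1}=O(\sqrt{k_1})\binom{n_1}{k_1}~.
\]
This is $o\big(\binom{n_1}{k_1+1}\big),$ because $\binom{n_1}{k_1+1}/\binom{n_1}{k_1}\sim k_1/T.$ We apply Lemma \ref{lem:upper}, with $c=0,$ to the triples $(n_1,k_1+1,M^{1/q}).$ Together with (\ref{blocks}) and Lemma \ref{lem:charlier}, it gives
\begin{align*}
\bl(n,M)&\le q\big(2k_1+2-4T+O(\sqrt T)+o(1)\big)\\
&\le2k-\big(4-O(T^{-1/2})-o(1)\big)\frac{k^2}n~.
\end{align*}
Since $T$ is arbitrary, the theorem follows.
\end{proof}

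%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with $\beta(n,M)$}\label{Sec:Compare}

To show that the loss above the threshold is a real one, we need an estimate of $\beta(n,M)$ obtained by other means. We take it from Eaton's inequality \cite{Eat1,Eat2}, which states the following. If $\xi_1,\dots,\xi_n$ are independent uniform signs and $h\ge0,$ then among unit vectors $a\in\mathbb R^n$ the expectation $\mathbb E\,(|\sum_ia_i\xi_i|-h)_+^3$ is largest when all $a_i=n^{-1/2}.$ By symmetry, the same holds without the absolute value.

\begin{lemma}\label{lem:true}
If $k=o(n)$ and $M\ge\binom nk$ is an integer, then $\beta(n,M)\ge2k-2k^2/n-o(1).$
\end{lemma}

\begin{proof}
Regard an $(n,M)$ code $\cC$ as a subset of $\{\pm1\}^n,$ and let $\mu$ be its centroid. Then $\overline d(\cC)=(n-|\mu|^2)/2.$ Choose a unit vector $a$ with $\langle a,\mu\rangle=|\mu|,$ and let $h=(n-2k)/\sqrt n.$ By the inequalities of Jensen and Eaton,
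\[
(|\mu|-h)_+^3\le\frac1M\sum_{x\in\{\pm1\}^n}(\langle a,x\rangle-h)_+^3\le\frac1M\sum_{j=1}^k\binom n{k-j}\Big(\frac{2j}{\sqrt n}\Big)^3~.
\]
The right side is $o(n^{-3/2}),$ because $\binom n{k-j}\le(\frac k{n-k})^j\binom nk.$ Hence $|\mu|^2\le h^2+o(1),$ which is the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k=o(n).$
\begin{enumerate}
\item For integers $M$ with $\binom nk\le M\le\binom n{k+1},$ the difference $\beta(n,M)-\bl(n,M)$ is bounded if and only if $k=O(\sqrt n).$ If $k/\sqrt n\to\infty,$ it equals $(2+o(1))k^2/n.$
\item If $M=\sum_{j\le k}\binom nj$ is the size of a Hamming ball of radius $k,$ then
\[
\beta(n,M)-\bl(n,M)\to0\qquad\textrm{if and only if}\qquad\limsup\frac{k^2}n\le\tau_0~,
\]
where $\tau_0=2.3429\ldots$ is the largest root of $\tau^3-\tau^2-4\tau+2.$
\end{enumerate}
\end{theorem}

\begin{proof}
By the recursive inequality of \cite[Section 5]{Mou}, $\beta(n,M)$ is nondecreasing in $M.$ Comparing with the set of all words of weight $k+1,$ and using Lemma \ref{lem:true}, we get $\beta(n,M)=2k-2k^2/n+O(1)$ in part 1. That part now follows from (\ref{jensen}) and Theorem \ref{thm:larger}, applied to subsequences where necessary.

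In part 2 we have $M\sim\binom nk.$ The mean weight of the ball is $\bar k=k-o(1),$ and its average distance is $2\bar k-2\bar k^2/n.$ By Lemma \ref{lem:true}, $\beta(n,M)=2k-2k^2/n+o(1).$ Consider a subsequence with $k^2/n\to\tau.$ If $\tau=\infty,$ the difference tends to infinity by part 1. If $\tau<\infty,$ it tends to $-L(\tau,1)$ by Theorem \ref{thm:limit}. By Theorem \ref{thm:explicit}, this limit is zero exactly when $\tau\le\tau_0.$
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix}

{\bf Proof of Lemma \ref{lem:growth}:} For $k=0$ the claim follows from (\ref{two_bounds}), so let $k\ge1.$ Implied constants may depend on $\rho$ and $\epsilon.$ Put $\alpha=k/n\to0$ and $\Lambda=\ln(1/\alpha),$ so that $\tau_n=k\alpha.$ Substitute $z=\zeta-\alpha/\zeta.$ Every $z$ has a preimage with $|\zeta|\ge\sqrt\alpha,$ since the product of the two preimages is $-\alpha.$ The function
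\[
v(\zeta)=\ln\frac{|A(z)|}M-2k\ln|\zeta|+\tau_n\re(\zeta^{-2}+\zeta^2)
\]
is subharmonic for $\zeta\ne0.$

If $|\zeta|\ge\sqrt\alpha$ and $\rho\le|z|\le1,$ then $|\zeta-z|\le\sqrt\alpha.$ So $|\zeta|\ge\rho/2$ for large $n,$ and $z/\zeta=1-\alpha\zeta^{-2}=1+O(\alpha).$ Thus $\ln|z|-\ln|\zeta|=-\alpha\re z^{-2}+O(\alpha^2),$ and
\begin{align}\label{v_approx}
v(\zeta)=\ln\frac{|A(z)|}{M|z|^{2k}}-\tau_n\re(z^{-2}-z^2)+O(\alpha\tau_n)~.
\end{align}

We estimate $v$ on the boundary of the bounded open set $\Omega=\{\zeta:|\zeta|>\sqrt\alpha,~|z|<1\}.$ There are two cases.
\begin{itemize}
\item If $|z|=1,$ then $\re(z^{-2}-z^2)=0.$ By (\ref{two_bounds}) and (\ref{v_approx}), $v\le O(\alpha\tau_n).$ Also $\ln|\zeta|=O(\alpha).$
\item If $\zeta=\sqrt\alpha\,e^{\im\theta},$ then $z=2\im\sqrt\alpha\sin\theta.$ By (\ref{two_bounds}), $\ln|A(z)|\le2k\sin^2\theta=k-k\cos2\theta,$ while $\tau_n\re\zeta^{-2}=k\cos2\theta.$ Using (\ref{stirling}) and $\ln k=\Lambda+\ln\tau_n\le\Lambda+\tau_n,$ we obtain
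\[
v\le\ln\frac{(en/k)^k}M+\alpha\tau_n\le\frac\Lambda2+O(1+\tau_n)~.
\]
Here $\ln|\zeta|=-\Lambda/2.$
\end{itemize}
Hence there is a number $\mu=1+O((1+\tau_n)/\Lambda)$ such that $v+\mu\ln|\zeta|\le o(1+\tau_n)$ on the whole boundary of $\Omega.$ By the maximum principle the same holds inside. As $\mu=1+o(1+\tau_n),$ the lemma follows from (\ref{v_approx}).
\qed

\bigskip
\noindent {\bf Proof of Lemma \ref{lem:quadrature}:} For $k=0$ take $\kappa_0=1$ and $\kappa_j=0$ for $j>0.$ Let $k\ge1$ and let $n$ be large. Put $s=\lceil4\log_2n\rceil$ and $N=n+s,$ so that $\binom Nk\sim\binom nk.$ Binomial coefficients with a real lower argument are defined through the gamma function.

\medskip\noindent\emph{Step 1: the quadrature.}
Consider the subgraph of the $N$-cube induced by the words of weight less than $k.$ Take an orthonormal eigenbasis of its adjacency matrix. Write the eigenvalues as $N-2t_r,$ and let $\lambda_r$ be the square of the entry of the $r$-th eigenvector at the word ${\bf 0}.$ Then $\sum_r\lambda_r=1.$ The adjacency matrix has the form $X+X^{\top},$ where $X$ is a $0/1$ matrix with row sums at most $k$ and column sums at most $N.$ Therefore
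\begin{align}\label{nodes}
|N-2t_r|\le2\sqrt{kN}=o(N)~.
\end{align}

Let $W_l$ be the number of closed walks of length $l$ in the $N$-cube which start at ${\bf 0}$ and visit weight $k.$ Put $E(u)=\sum_lW_lu^l/l!.$ This series is even and starts with $u^{2k}.$ The exponential generating function of all closed walks from ${\bf 0}$ is $\cosh^Nu,$ so
\[
\sum_r\lambda_re^{(N-2t_r)u}=\cosh^Nu-E(u)~.
\]
Dividing by $\cosh^Nu$ and setting $z=\tanh u,$ we get, for $|z|<1,$
\begin{align}\label{quad}
\sum_r\lambda_r(1-z)^{t_r}(1+z)^{N-t_r}=1-(1-z^2)^{N/2}E(u)=:1-\sum_{i\ge0}\gamma_iz^i~.
\end{align}
Here $\gamma_i=0$ if $i$ is odd or $i<2k,$ and by (\ref{kraw})
\begin{align}\label{moments}
\sum_r\lambda_rP_i^N(t_r)=\delta_{i0}-\gamma_i~.
\end{align}
The left side of (\ref{quad}) is at most $1$ on $(-1,1).$ Averaging over this interval by means of the beta integral gives
\begin{align}\label{weights}
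\sum_r\lambda_r2^N\binom N{t_r}^{-1}\le N+1~.
\end{align}
We define
\[
\kappa_j=\gamma_{2k+j}\binom Nk\Big/\binom N{2k+j}\quad\textrm{if }2k+j\le n/2~,\qquad\kappa_j=0\quad\textrm{otherwise}~.
\]

\medskip\noindent\emph{Step 2: Delsarte's inequalities at real points.}
For a polynomial $F(z)=\sum_{i\le n}F_iz^i$ and real $t\in[0,N],$ put
\[
I_t(F)=2^{-N}\binom Nt\sum_iF_iP_i^N(t)\Big/\binom Ni~.
\]
We claim that $I_t(F)=2^{-s}\binom s{t-j}$ for $F=(1-z)^j(1+z)^{n-j}.$ If $t$ is an integer, then by (\ref{kraw}) $I_t(F)$ is the coefficient $b_t$ in the expansion (\ref{expansion}) of length $N.$ In this case the claim follows from $1=2^{-s}((1-z)+(1+z))^s.$ After division by $\binom Nt,$ both sides are polynomials in $t$ of degree at most $n.$ So the claim holds for all $t.$

Recall Cauchy's integral
\[
\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^s\theta\;e^{\im(2x-s)\theta}d\theta=2^{-s}\binom sx~.
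\]
Together with the claim, it shows that
\begin{align}\label{integral}
I_t(F)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^N\theta\;F(\im\tan\theta)\,e^{\im(2t-N)\theta}d\theta
\end{align}
for the polynomials $(1-z)^j(1+z)^{n-j},$ and hence for all $F$ of degree at most $n.$

We have $\binom sx\ge0$ for $-1\le x\le s+1.$ For $x<-1,$ the reflection formula gives
\[
\left|\binom sx\right|=\frac{s!\,|\sin\pi x|}{\pi|x|(|x|+1)\cdots(|x|+s)}\le1~,
\]
and the case $x>s+1$ is symmetric. Thus $I_t(A)\ge-2^{-s}$ for every $n$-feasible $A.$

Write $A=A^-+A^+,$ where $A^-$ consists of the terms of degree at most $n/2.$ For $|\theta|\le\pi/4,$
\[
\cos^n\theta\,|A^+(\im\tan\theta)|\le A(1)|\sin\theta\cos\theta|^{n/2}\le2^{-n/4}~.
\]
For $|\theta|\ge\pi/4$ the same estimate holds for $A^-.$ In that range $\cos^s\theta\le2^{-s/2},$ and $\cos^n\theta\,|A(\im\tan\theta)|\le1$ by (\ref{two_bounds}). So (\ref{integral}) gives $|I_t(A^+)|\le2^{-s/2}+2^{-n/4},$ and therefore $I_t(A^-)\ge-O(n^{-2})$ uniformly in $t.$ By (\ref{moments}) and (\ref{weights}),
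\[
1-\binom Nk^{-1}\sum_j\kappa_jA_{2k+j}=\sum_r\lambda_r2^N\binom N{t_r}^{-1}I_{t_r}(A^-)\ge-O(1/n)~.
\]
This is the inequality of the lemma.

\medskip\noindent\emph{Step 3: the numbers $\kappa_j$ are bounded.}
The weights of the words along a closed walk form a nonnegative path with steps $\pm1.$ The number of walks over a given path is the product of $\omega_j=j(N-j+1)$ over its up-steps $j-1\to j.$ In particular, $W_{2k}=\omega_1\cdots\omega_k=k!^2\binom Nk$ and $\gamma_{2k}=W_{2k}/(2k)!,$ so
\[
\kappa_0=\prod_{j=0}^{k-1}\frac{N-j}{N-k-j}\to e^\tau~.
\]
By the reflection principle, at most $\binom{2k+2m}m$ closed paths of length $2k+2m$ visit $k.$ Each of them carries at most $W_{2k}((k+m)N)^m$ walks. Hence
\[
E(u)=\gamma_{2k}u^{2k}\sum_{m\ge0}c_m(Nu^2)^m~,\qquad
c_m=\frac{W_{2k+2m}\,(2k)!}{W_{2k}\,(2k+2m)!\,N^m}~,
\]
where
\[
0\le c_m\le\frac1{m!}\prod_{j=1}^m\frac{k+m}{2k+j}\le\frac1{m!}\prod_{j=1}^m\frac mj\le\frac{e^m}{m!}~.
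\]
For $|z|\le1/2$ we have $|u/z|\le1+|z|^2.$ So the function
\begin{align}\label{H}
H(z)=\sum_{j\ge0}\frac{\gamma_{2k+j}}{\gamma_{2k}}z^j=\Big(\frac uz\Big)^{2k}(1-z^2)^{N/2}\sum_{m\ge0}c_m(Nu^2)^m
\end{align}
satisfies $|H(z)|\le e^{O(N|z|^2)}$ in that disc. Let $j\ge1$ and $2k+j\le n/2.$ We apply Cauchy's estimate on the circle $|z|=\frac12\sqrt{j/N},$ and use $\binom N{2k}/\binom N{2k+j}\le(2(2k+j)/N)^j.$ This yields, with an absolute constant $K,$
\begin{align}\label{kappa_bound}
|\kappa_j|\le\kappa_0\left(\frac{Kk}{\sqrt{Nj}}+K\sqrt{\frac jN}\right)^j~.
\end{align}
For $j\le N/(4K^2)$ the right side is at most $\kappa_0(1/2+O(j^{-1/2}))^j,$ which is bounded.

Now let $j>N/(4K^2)$ and $i=2k+j\le n/2.$ On the circle $|z|=\rho<1$ we have
\[
|(1-z)^t(1+z)^{N-t}|\le(1+\rho^2)^{N/2}\,2^{|N-2t|}~.
\]
Take $\rho^2=i/(N-i),$ for which $(1+\rho^2)^N\rho^{-2i}\le(N+1)\binom Ni.$ By (\ref{nodes}), (\ref{quad}) and Cauchy's estimate, $|\gamma_i|\le2^{o(N)}\binom Ni^{1/2}.$ Since $\binom Nk=2^{o(N)},$ we get $|\kappa_j|\le2^{o(N)}\binom Ni^{-1/2}=o(1)$ uniformly in this range.

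\medskip\noindent\emph{Step 4: the limit of $\kappa_{2m}.$}
Fix $m\ge1.$ If $\tau=0,$ then $\kappa_{2m}\to0$ by (\ref{kappa_bound}). Let $\tau>0,$ so that $k\to\infty.$

Take the path which goes straight up to $k$ and straight down. Choose $m$ of its $2k-2$ steps which do not touch $k,$ and traverse each of them three times: forth, back and forth. This gives $\binom{2k-2}m$ distinct paths of length $2k+2m.$ The number of walks over them is $W_{2k}$ times the $m$-th elementary symmetric function of $\omega_1,\omega_1,\dots,\omega_{k-1},\omega_{k-1}.$ These numbers have sum $(1+o(1))Nk^2,$ and each is at most $Nk.$ So the symmetric function equals $(1+o(1))(Nk^2)^m/m!.$

There remain at most $\binom{2k+2m}m-\binom{2k-2}m=O(k^{m-1})$ paths, each carrying $O(W_{2k}(kN)^m)$ walks. Their contribution is of smaller order. Hence $c_m\to4^{-m}/m!.$

By (\ref{H}) and dominated convergence, $H(y/\sqrt N)\to e^{-y^2/2}e^{y^2/4}=e^{-y^2/4},$ locally uniformly for complex $y.$ Thus $\gamma_{2k+2m}/\gamma_{2k}\sim(-N/4)^m/m!.$ Since $\binom N{2k}/\binom N{2k+2m}\sim(2k/N)^{2m},$ we conclude that $\kappa_{2m}/\kappa_0\to(-\tau)^m/m!.$
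\qed

\end{document}
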